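# Hard Domains and Minimax Lower Bounds for Lipschitz Strongly Convex Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Against losses that are $\sigma$-strongly convex and $G$-Lipschitz on a convex domain, online gradient descent has regret at most $\frac{G^2}{2\sigma}(\ln T+1)$. Abernethy, Bartlett, Rakhlin and Tewari matched this bound in a modified game, which bounds gradients only at the points played and restricts the learner's moves. We study the unmodified game on a fixed domain. For all $G,\sigma$ and every dimension $n\ge9$, we construct a convex body with $C^{1,1/2}$ boundary on which the minimax regret is $\frac{G^2}{2\sigma}(\ln T-O(1))$. No such body exists in the plane, and a $C^{1,\alpha}$ boundary with $\alpha>1/2$ always lowers the leading constant. On an $n$-dimensional polytope, once $\sigma/G$ is small enough, the minimax regret falls short of the upper bound by an amount of the order of the $(\lfloor n/2\rfloor+1)$-fold iterated logarithm of $T$. For even $n$ we also find its coefficient.

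## 1 Introduction

A regret bound that holds on every decision set need not be attained on any one of them. Suppose that a Player repeatedly picks a point $x_t$ from a convex set $X$, and an Adversary answers with a loss $f_t$ that is $\sigma$-strongly convex and $G$-Lipschitz on $X$. Hazan et al. [6] showed that the Player can guarantee

$$\sum_{t=1}^T f_t(x_t)-\min_{u\in X}\sum_{t=1}^T f_t(u)\le\frac{G^2}{2\sigma}(\ln T+1).\tag{1}$$

Abernethy et al. [2] obtained a matching lower bound by changing the rules. Their losses need a small gradient only at $x_t$, and their Player must stay near the minimizer of the past losses. We ask how much (1) can be improved under the original rules.

These rules put the Adversary in a difficult position. Curvature makes gradients grow, so a gradient can have length close to $G$ only if it points at a nearby part of the boundary. To be unpredictable, the Adversary needs long gradients in opposing directions, and so wants the best point in hindsight to sit in a tight corner. Yet regret accumulates only while that point has room to move. How well these needs can be reconciled depends on the shape of $X$.

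Write $\ln^{(k)}$ for the $k$-fold iterated logarithm. We prove the following.

- For all $G,\sigma$ and $n\ge9$, there is a convex body in $\mathbb R^n$, independent of $T$, on which no Player improves (1) by more than an additive constant. Its boundary is of class $C^{1,1/2}$ and is built around a fractal curve (Theorem 6.1).
- The exponent $1/2$ is sharp: if the boundary is $C^{1,\alpha}$ with $\alpha>1/2$, the leading constant of (1) can be lowered. On every planar body the Player saves a term of order at least $\ln\ln T$ (Theorem 7.1).
- On every $n$-dimensional polytope the Player saves a term of order at least $\ln^{(\lfloor n/2\rfloor+1)}T$. This order is exact when $\sigma/G$ is below a threshold that depends on the polytope. If, in addition, $n$ is even, the minimax regret is (Theorem 5.1)
$$\frac{G^2}{2\sigma}\Big(\ln T-(2+o(1))\ln^{(n/2+1)}T\Big).$$

## 2 The Lipschitz Game

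Let $X\subset\mathbb R^n$ be compact and convex. It is a *body* if it has nonempty interior. The boundary of a body is $C^{1,\alpha}$ if the outer unit normal is unique at each point and is $\alpha$-Hölder. All norms are Euclidean.

**Definition 2.1.** *Let $\mathcal F(X)$ be the set of $G$-Lipschitz functions $f:X\to\mathbb R$ such that $f-\frac\sigma2\|\cdot\|^2$ is convex. The value of the Lipschitz Game against a compact convex set $C\subseteq X$ is*

$$V_T(X;C)=\inf_{x_1\in X}\sup_{f_1\in\mathcal F(X)}\cdots\inf_{x_T\in X}\sup_{f_T\in\mathcal F(X)}\Big(\sum_{t=1}^Tf_t(x_t)-\min_{u\in C}\sum_{t=1}^Tf_t(u)\Big).$$

*We write $V_T(X)=V_T(X;X)$, and define the gap of $X$ by*

$$\Lambda_T(X)=\ln T-\frac{2\sigma}{G^2}V_T(X).$$

Thus (1) says that $\Lambda_T\ge-1$. We assume throughout that $\mathcal F(X)$ is nonempty, which forces $\operatorname{diam}X\le2G/\sigma$. Repeating one loss shows that $V_T(X)\ge0$.

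Multiplying points by $\sigma/G$ and losses by $\sigma/G^2$ preserves the gap. **We therefore take $G=\sigma=1$ in all lemmas and proofs.** A small ratio $\sigma/G$ then corresponds to a small copy of $X$. Implied constants may depend on this rescaled domain, but never on $T$.

Every $f\in\mathcal F(X)$ has the convex 1-Lipschitz extension $y\mapsto\min_{x\in X}(f(x)+\|y-x\|)$. So at each $x\in X$ it has a subgradient $g$ with $\|g\|\le1$, and we call any such $g$ a *gradient at $x$*. Strong convexity gives $f(y)\ge f(x)+g\cdot(y-x)+\frac12\|y-x\|^2$ on $X$. Comparing this with the Lipschitz bound, we get

$$g\cdot v\le1-\ell/2\qquad\text{whenever }\|v\|=1,\ \ell>0,\ x+\ell v\in X.\tag{2}$$

Our lower bounds use nonsmooth losses, but they hold for smooth ones too. They concern bodies of diameter at most $1/2$. On such a body, fix $x_0\in X$ and let $Z$ have a smooth density supported in the interior. The smooth functions $\mathbb Ef((1-\epsilon)x+\epsilon Z)+(\epsilon-\epsilon^2/2)\|x-x_0\|^2$ lie in $\mathcal F(X)$ and converge uniformly to $f$ as $\epsilon\to0$.

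## 3 Previous Work

The starting point is Theorem 5.1 of Abernethy et al. [2], which gives the value $\frac{G^2}{2\sigma}\sum_{t\le T}1/t$ for the modified game. The quadratic losses used there have gradients longer than $G$ away from the point played, so they are not allowed in the Lipschitz Game.

Meunier and Hendrickx [12] recently found the exact value under a diameter constraint, again with gradients bounded at the points played. They observe that a global Lipschitz condition changes the game, and they give bounds for that variant. Their framework restricts the Player to projected span methods and lets the domain and its dimension depend on $T$. Our Player is unrestricted and our domain is fixed.

For globally Lipschitz losses, lower bounds that are tight up to constant factors were given by Hazan and Kale [7] and, for general curvature sequences, by Charikar et al. [5]. Sharper results are known for the square loss [13, 10]. Takimoto and Warmuth [13] showed that the losses $\frac12\|x-y\|^2$, with $\|y\|\le D$, have minimax regret $\frac{D^2}2(\ln T-\ln\ln T+o(1))$. On the ball of radius $D$ these losses have $G=2D$, so this is about a quarter of (1). Theorem 7.1 shows that no ball, of any radius, attains the full constant. In [2] the term $-\ln\ln T$ is attributed to the constraint on $y$. We find that the Lipschitz constraint produces such a term as well, and that on polytopes it gains one more logarithm with every two dimensions. We know of no earlier fixed domain on which (1) was shown to be tight up to an additive constant.

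Several of our tools come from earlier work. Lower bounds from dependent random losses are developed in [1]. The shift of order $1/t$ in Lemma 4.3 is modeled on the shrinkage in [13]. Lemma 6.3 uses the moves of the curvature game of Kohn and Serfaty [9]; see Larsson and Ruf [11] for related martingales in continuous time. The curve in Lemma 6.1 reuses coordinates cyclically across scales, as in Assouad's embedding [3].

## 4 Strategies for the Two Agents

### 4.1 The Randomized Lower Bound

The Adversary's losses need to be quadratic only near the eventual comparator.

**Definition 4.1.** *A vector $g$ is available at $z\in X$ with radius $\rho\in(0,\infty]$ if some $f\in\mathcal F(X)$ satisfies $f(z+v)=g\cdot v+\frac12\|v\|^2$ whenever $z+v\in X$ and $\|v\|\le\rho$.*

If $\operatorname{diam}X\le1$, the zero vector is available everywhere with every radius. To check that a convex function is 1-Lipschitz on $X$, we will exhibit a subgradient of norm at most one at each point.

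Let $\xi_1,\xi_2,\dots$ be independent uniform signs. A *walk* is a process $M_t=M_{t-1}+\xi_t\Delta_t$ in which $M_0$ is fixed, $\Delta_t$ is a function of $\xi_1,\dots,\xi_{t-1}$, and $\|\Delta_t\|\le1/t$. Since $\sum_{s\ge t}s^{-2}\le2/t$, Azuma's inequality in each coordinate gives

$$\mathbb P(\|M_T-M_{t-1}\|>\rho)\le2n\,e^{-t\rho^2/(4n)}.\tag{3}$$

**Lemma 4.1.** *Let $\operatorname{diam}X\le1$ and let $M$ be a walk in $X$. Let $g_t$ be a function of $\xi_1,\dots,\xi_{t-1}$ with $\|g_t\|\le1$. Suppose that $\pm g_t$ are both available at $M_{t-1}$ with a deterministic radius $\rho_t$. Then*

$$V_T(X)\ge\sum_{t=1}^T\mathbb E\Big[g_t\cdot\Delta_t-\frac t2\|\Delta_t\|^2\Big]-4n\sum_{t=1}^Te^{-t\rho_t^2/(4n)}.\tag{4}$$

*Proof.* The Adversary plays a loss $f_t$ that makes $-\xi_tg_t$ available at $M_{t-1}$. Put

$$q_t(y)=-\xi_tg_t\cdot(y-M_{t-1})+\tfrac12\|y-M_{t-1}\|^2.$$

The function $f_t-q_t$ is convex and vanishes within distance $\rho_t$ of $M_{t-1}$, so it is nonnegative on $X$. It is also at most 2. Since $x_t$ is independent of $\xi_t$, we have $\mathbb Ef_t(x_t)\ge\mathbb Eq_t(x_t)\ge0$.

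Take $M_T$ as the comparator. The increments of $M$ are orthogonal, so

$$\mathbb Ef_t(M_T)\le-\mathbb E[g_t\cdot\Delta_t]+\frac12\sum_{s=t}^T\mathbb E\|\Delta_s\|^2+2\,\mathbb P(\|M_T-M_{t-1}\|>\rho_t).$$

Summing over $t$ and using (3) gives (4). □

This Adversary ignores the Player's moves, so (4) also bounds the expected regret of a randomized Player.

### 4.2 Strategies for the Player

The Player covers $X$ by convex pieces, runs one strategy for each piece, and combines them by exponential weights.

**Lemma 4.2.** *Suppose finitely many nonempty compact convex sets $C_i\subseteq X$ cover $X$, and let $\pi_i>0$ with $\sum_i\pi_i\le1$. Then $V_T(X)\le\max_i[V_T(X;C_i)+\ln(1/\pi_i)]$.*

*Proof.* Along any line, $f\in\mathcal F(X)$ satisfies $f''\ge1\ge(f')^2$ in the sense of distributions. Hence $e^{-f}$ is concave, and the standard argument [4, Section 3.3] applies. Give strategy $i$ the weight $\pi_i\exp(-\text{its past loss})$ and play the weighted average $x_t$ of the strategies' points. By concavity, round $t$ multiplies the total weight by at most $e^{-f_t(x_t)}$. The final total weight is at least the final weight of strategy $i$. So our loss exceeds the loss of that strategy by at most $\ln(1/\pi_i)$. □

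**Definition 4.2.** *A compact convex set $C\subseteq X$ has margin $\delta\in[0,1]$ if there is a vector $b$ with $\|b\|\le1$ and the following property. For all $z\in C$ and $s\in[0,1]$, the point $z-sb$ lies in $X$, and every gradient $g$ at that point, of every loss, satisfies $\|g\|^2-2b\cdot g\le1-\delta$.*

Every such set has margin zero, with $b=0$.

**Lemma 4.3.** *If $C$ has margin $\delta$ and $1\le N\le T$, then*

$$V_T(X;C)\le V_N(X;C)+\frac{1-\delta}2\ln\frac TN+9.$$

*Proof.* Play the first $N$ rounds optimally against $C$, up to an arbitrarily small error. Let $z_{N+1}$ minimize $f_1+\dots+f_N$ over $C$. By strong convexity, the regret so far against $u\in C$ is at most $V_N(X;C)-\frac N2\|z_{N+1}-u\|^2$.

For $t>N$ put $\sigma_t=1-t^{-1/2}$ and $S_t=S_{t-1}+\sigma_t$, with $S_N=N$. Play $x_t=z_t-b/t$, take a gradient $g_t$ of $f_t$ at $x_t$, and let $z_{t+1}$ be the projection of $z_t-g_t/S_t$ onto $C$. Young's inequality gives $\|x_t-u\|^2\ge\sigma_t\|z_t-u\|^2-t^{-3/2}$. Together with the projection inequality, this yields

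$$\begin{aligned}f_t(x_t)-f_t(u)&\le g_t\cdot(x_t-u)-\tfrac12\|x_t-u\|^2\\&\le\frac{S_{t-1}}2\|z_t-u\|^2-\frac{S_t}2\|z_{t+1}-u\|^2+\frac{\|g_t\|^2}{2S_t}-\frac{b\cdot g_t}t+\frac{t^{-3/2}}2.\end{aligned}$$

We have $S_t\ge t/4$ and $t-S_t\le2\sqrt t$, so $1/S_t\le1/t+8t^{-3/2}$. The last three terms therefore add up to at most $\frac{1-\delta}{2t}+\frac92t^{-3/2}$. Sum over $t>N$ and use $\sum_{t\ge2}t^{-3/2}\le2$. □

Two special cases will be used repeatedly:

$$V_T(X;C)\le\tfrac{1-\delta}2\ln T+11\qquad\text{if }C\text{ has margin }\delta,\tag{5}$$

$$V_T(X;C)\le\tfrac12\ln(TD^2)+11\qquad\text{if }\operatorname{diam}C\le D\text{ and }T^{-1/2}\le D\le1.\tag{6}$$

For (5), take $N=1$. For (6), take $N=\lceil D^{-2}\rceil$ and recall that gradient descent with a constant step [14] has regret at most $D\sqrt N\le2$.

**Lemma 4.4.** *Let $0<\ell\le1$, let $\nu$ be a unit vector, and let $x\in X$. Suppose that $x+\ell v\in X$ for every unit vector $v$ with $\angle(v,\nu)\ge\pi/2+\sqrt\ell/4$. Then every gradient $g$ at $x$ satisfies*

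$$\|g\|\le1-\ell/4\qquad\text{or}\qquad g\cdot\nu\ge\sqrt\ell/5.$$

*If the hypothesis holds at all points $z-s\ell\nu/16$ with $z\in C$ and $s\in[0,1]$, then $C$ has margin $\ell^{3/2}/40$.*

*Proof.* Suppose $\|g\|>1-\ell/4$. By (2), each $v$ in the hypothesis has $\cos\angle(g,v)\le\frac{1-\ell/2}{1-\ell/4}\le1-\ell/4$, and so $\angle(g,v)\ge\sqrt{\ell/2}$. It follows that $\angle(g,\nu)\le\pi/2-0.45\sqrt\ell$. Hence $g\cdot\nu\ge\frac34\sin(0.45\sqrt\ell)\ge\sqrt\ell/5$.

Now take $b=\ell\nu/16$. Then $\|g\|^2-2b\cdot g$ is at most $1-\ell/8$ in the first case and at most $1-\ell^{3/2}/40$ in the second. □

## 5 The Game on a Polytope

**Theorem 5.1.** *Let $P$ be a polytope of dimension $n\ge1$, and let $k=\lfloor n/2\rfloor+1$.*

*(i) If $\sigma/G$ is below a positive threshold depending on $P$, then $\limsup_{T\to\infty}\Lambda_T(P)/\ln^{(k)}T\le2$.*

*(ii) For all $G,\sigma$ with $\mathcal F(P)\ne\emptyset$, the quantity $\liminf_{T\to\infty}\Lambda_T(P)/\ln^{(k)}T$ is positive. It is at least 2 when $n$ is even.*

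The idea is the same on both sides. To use gradients of nearly full length up to time $T$, the Adversary must keep the comparator within distance $1/\mathrm{polylog}\,T$ of a face of codimension two. The first $\mathrm{polylog}\,T$ rounds are then effectively played on that face, where the situation repeats.

### 5.1 The Adversary's Strategy

For $n=1$, part (i) follows from $V_T\ge0$. So let $m=\lfloor n/2\rfloor\ge1$. Choose faces $P=Q_0\supset Q_1\supset\dots\supset Q_m$ with $\dim Q_j=n-2j$, and a point $p_j$ in the relative interior of each $Q_j$. Let $K_j$ be the cone generated by $P-p_j$. It is closed, and it contains $P-y$ for every $y\in Q_j$.

The face $Q_j$ is the intersection of two facets of $Q_{j-1}$. Choose a unit vector $e_j$ parallel to $Q_{j-1}$ whose inner products with the outer normals of these two facets have opposite signs. Then neither $e_j$ nor $-e_j$ lies in $K_j$. Hence there is $\kappa\in(0,1/2]$ such that, for all $j$, the projections of $\pm e_j$ onto $K_j$ have norm at most $1-2\kappa$.

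Dilating $P$ does not change $\kappa$, and the threshold in part (i) is the condition $\operatorname{diam}P\le\kappa$. For a cube the projections can be made to have norm $1/\sqrt2$, so diameter at most $G/(7\sigma)$ suffices.

**Lemma 5.1.** *Let $\operatorname{diam}P\le\kappa$ and $0<d\le\kappa/2$. If $z\in P$ is within distance $d$ of $Q_j$, then $\pm(1-2d/\kappa)e_j$ are available at $z$ with radius $d/2$.*

*Proof.* Let $e=\pm e_j$, let $\bar e$ be its projection onto $K_j$, and put $\delta=2d/\kappa$. Define

$$f(z+v)=\tfrac12\|v\|^2+\max\big\{(1-\delta)e\cdot v,\ \ (1-\delta)\bar e\cdot v+\kappa\|v\|-d\big\}.$$

Since $\|e-\bar e\|\le1$, the first entry attains the maximum when $\|v\|\le d/2$.

The vector $e-\bar e$ has nonpositive inner product with all of $K_j$. Writing $v=(z+v-y)+(y-z)$, with $y\in Q_j$ nearest to $z$, we get $(e-\bar e)\cdot v\le d$ whenever $z+v\in P$. So the first entry attains the maximum only if $\|v\|\le\delta$, and then $v+(1-\delta)e$ is a subgradient of norm at most one. Where the second entry attains it, there is a subgradient of norm at most $\|v\|+(1-2\kappa)+\kappa\le1$. □

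*Proof of Theorem 5.1(i).* Fix $\eta\in(0,1)$. Put $T_0=T$ and, for $1\le j\le m$,

$$L_j=\ln T_{j-1},\qquad T_j=\lceil L_j^{2+\eta}\rceil.$$

By induction, $L_j=\Theta(\ln^{(j)}T)$. We take $T$ large, so that $T_m<\dots<T_0$ and all $L_j$ are large. Stage $j$ consists of the rounds $T_j<t\le T_{j-1}$.

Fix $\epsilon>0$ such that $p_{j-1}+se_j\in Q_{j-1}$ for all $j$ and $|s|\le\epsilon$. Define

$$M_t=p_m+\sum_{j=1}^m\Big(\frac{p_{j-1}-p_m}{L_j}+W_{j,t}\,e_j\Big).$$

The scalar $W_{j,t}$ starts at zero and moves only in stage $j$. There it takes steps $\xi_t/t$, and it stops for good if its absolute value reaches $\epsilon/(2L_j)$. Thus $|W_{j,t}|\le\epsilon/L_j$. By the maximal form of Azuma's inequality, it stops with probability at most $2\exp(-\epsilon^2L_j^\eta/8)$.

The point $M_t$ is a convex combination of $p_m$ and of one point from each $Q_{i-1}$, the latter with weight $1/L_i$. So $M_t\in P$. The points with $i>j$ lie in $Q_j$, so $M_t$ is within distance $d_j=m/L_j$ of $Q_j$.

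While $W_j$ moves, take $g_t=(1-2d_j/\kappa)e_j$. In all other rounds take $g_t=0$. By Lemma 5.1 we may use $\rho_t=d_j/2$ in stage $j$, and $\rho_t=\infty$ for $t\le T_m$.

A round in which $W_j$ moves contributes $(\frac12-2d_j/\kappa)/t$ to the first sum in (4). The sum of $1/t$ over stage $j$ lies between $\ln(T_{j-1}/T_j)-1$ and $L_j$. The stage therefore contributes at least

$$\tfrac12\ln\frac{T_{j-1}}{T_j}-\frac12-\frac{2m}\kappa-L_je^{-\epsilon^2L_j^\eta/8}.$$

Its contribution to the second sum is $O(L_j^2e^{-L_j^\eta/(16n)})=o(1)$. Adding the stages gives

$$\Lambda_T(P)\le\ln T_m+O(1)=(2+\eta)\ln^{(m+1)}T+O(1).$$

Since $\eta$ was arbitrary, part (i) follows. □

### 5.2 The Player's Strategy

*Proof of Theorem 5.1(ii).* Let $\nu_i$ be the outer unit normal of facet $i$, and let $s_i(x)$ be the distance from $x\in P$ to the hyperplane of that facet. For $0<d\le1$ put

$$C_i(d)=\{x\in P:\ s_l(x)\ge d\text{ for all }l\ne i\}.$$

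Lemma 4.4, with $\nu=\nu_i$ and $\ell=d/2$, shows that $C_i(d)$ has margin $d^{3/2}/120$.

For $n\ge2$ there is a constant $A$ such that any $x\in P$ with two of the numbers $s_i(x)$ at most $d$ is within distance $Ad$ of a face of dimension $n-2$. If the two facets meet, this follows from Hoffman's bound [8]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. If they do not meet, then $d$ is bounded below and the claim is trivial.

Each cover below has a bounded number of pieces, so Lemma 4.2 costs only $O(1)$.

*Dimension one.* With $d$ equal to half the length of $P$, the two sets $C_i(d)$ cover $P$. Now apply (5).

*Dimension two.* Choose $r\in(0,1]$ such that $P$ agrees with its tangent cone within distance $3r$ of each vertex. Put

$$\beta=\frac{\sqrt r}4,\qquad d=\frac{128\ln\ln T}{\beta\ln T},\qquad\ell=\frac d2,$$

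and take $T$ so large that $\ell\le r$. We cover $P$ by pieces of three kinds.

Points at distance at least $r$ from all vertices are covered by the sets $C_i(d_*)$, for a constant $d_*>0$. These have constant margin.

The points within distance $Ad$ of a given vertex form a piece whose value, by (6), is at most $\frac12\ln T-(1-o(1))\ln\ln T$.

Every remaining point lies in a set $C=\{z\in P:\|z-y\|\le r,\ s_j(z)\ge d\}$, where $y$ is the common vertex of two edges $i$ and $j$. We claim that $C$ has margin $\beta d/64$. Let $\tau$ be the unit vector along edge $i$ pointing away from $y$, and take $b=\frac\ell{32}(\nu_i-\beta\tau)$, so that $\|b\|\le\ell/16$. For $z\in C$ and $s\in[0,1]$, the point $x=z-sb$ lies in $P$, is within distance $2r$ of $y$, and has $s_j(x)\ge\ell$. Let $g$ be a gradient at $x$.

If $\|g\|\le1-\ell/4$, then $\|g\|^2-2b\cdot g\le1-\ell/8$. Otherwise Lemma 4.4 gives $g\cdot\nu_i\ge0$. Since $x+r\tau\in P$, inequality (2) gives $g\cdot\tau\le1-r/2$. There are two cases.

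- If $g\cdot\tau\le0$, then $g\cdot(\nu_i-\beta\tau)\ge\beta\|g\|\ge\beta/2$.
- If $g\cdot\tau>0$, then $(g\cdot\nu_i)^2\ge(1-r/4)^2-(1-r/2)^2\ge r/4$. So $g\cdot\nu_i\ge2\beta$ and $g\cdot(\nu_i-\beta\tau)\ge\beta$.

This proves the claim. By (5), the value against $C$ is at most $\frac12\ln T-\ln\ln T+11$. Combining the three kinds of pieces, $\Lambda_T(P)\ge(2-o(1))\ln\ln T$.

*Dimension $n\ge3$.* Put $d=(\ln T)^{-1/2}$ and $N=\lceil1/d\rceil$. Cover $P$ by the sets $C_i(d)$ and the sets $C_Q=\{x\in P:\operatorname{dist}(x,Q)\le Ad\}$, where $Q$ ranges over the faces of dimension $n-2$.

Losses in $\mathcal F(P)$ restrict to losses in $\mathcal F(Q)$, and moving a comparator from $C_Q$ to $Q$ changes each loss by at most $Ad$. Playing in $Q$ therefore gives $V_N(P;C_Q)\le V_N(Q)+2A$. Applying Lemma 4.3 to $C_Q$ with margin zero, and (5) to $C_i(d)$, we obtain

$$\Lambda_T(P)\ge\min\Big\{\frac{(\ln T)^{1/4}}{120},\ \min_Q\Lambda_N(Q)\Big\}-O(1).$$

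The ratio $\ln^{(k-1)}N/\ln^{(k)}T$ tends to $1/2$ if $n=3$ and to 1 if $n\ge4$. Induction from dimension $n-2$ completes the proof. □

## 6 A Domain with Bounded Gap

On a polytope the Adversary uses up two dimensions in each stage and eventually runs out. We now build a body on which the same few dimensions serve at every scale.

**Theorem 6.1.** *For every $n\ge9$ there are a convex body $X\subset\mathbb R^n$ with $C^{1,1/2}$ boundary and a constant $C_0$ such that, for all $G,\sigma>0$ and all $T\ge1$,*

$$\frac{G^2}{2\sigma}(\ln T-C_0)\le V_T\Big(\frac G\sigma X\Big)\le\frac{G^2}{2\sigma}(\ln T+1).$$

The proof rests on three lemmas. The first supplies a closed curve along which the boundary has infinite curvature in every tangent direction. It is proved in the appendix.

**Lemma 6.1.** *For $n\ge9$ there are a convex body $X\subset\mathbb R^n$ with $C^{1,1/2}$ boundary and diameter at most $1/12$, a closed curve $\Gamma\subset\partial X$, and a constant $C_1$ with the following properties, where $\omega(x)$ is the inner unit normal at $x$.*

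*(a) $\omega(x)\cdot(y-x)\ge50\|y-x\|^{3/2}$ for all $x\in\Gamma$ and $y\in X$.*

*(b) $\omega(x)\cdot(y-x)\le C_1\|y-x\|^{3/2}$ for all $x,y\in\Gamma$.*

*(c) The projection of $\Gamma$ onto the first two coordinates avoids the origin and winds once around it.*

The second lemma shows that, near $\Gamma$, tangent vectors of almost full length are available.

**Lemma 6.2.** *Let $x\in\Gamma$, $0<\theta_0\le1/6$, and $z\in X$ with $\|z-x\|\le\theta_0^3$. If $e\perp\omega(x)$ and $\|e\|\le1$, then $(1-\theta_0^2)e$ is available at $z$ with radius $\theta_0^3/2$.*

*Proof.* Write $\omega=\omega(x)$ and define

$$f(z+v)=\tfrac12\|v\|^2+\max_{\theta_0\le\theta\le1/2}\Big[(1-\theta^2)\,e\cdot v+(\theta-\theta_0)\,\omega\cdot v-\frac{\theta^4-\theta_0^4}4\Big].$$

This function is 1-strongly convex. The derivative of the bracket in $\theta$ is $\omega\cdot v-2\theta\,e\cdot v-\theta^3$. If $\|v\|\le\theta_0^3/2$, it is nonpositive on the whole interval. The maximum is then at $\theta_0$, and $f$ has the required form.

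Now let $z+v\in X$ be arbitrary and let $\theta$ be a maximizer. We claim that $\theta^2\ge3\|v\|$. Suppose not. Then $\theta<1/2$, because $\|v\|\le1/12$. Also $\theta_0^3\le\theta^2/6\le\|v\|/2$, so $\|z+v-x\|\ge\|v\|/2$. Property (a) gives $\omega\cdot v\ge50(\|v\|/2)^{3/2}-\theta^3$. The derivative at $\theta$ is therefore at least

$$17\|v\|^{3/2}-2\theta\|v\|-2\theta^3\ge(17-8\sqrt3)\|v\|^{3/2}>0.$$

This contradicts maximality and proves the claim.

Finally, the subgradient $v+(1-\theta^2)e+(\theta-\theta_0)\omega$ has norm at most

$$\|v\|+\sqrt{1-\theta^2+\theta^4}\le\|v\|+1-\tfrac38\theta^2\le1.\qquad\square$$

The third lemma gives a walk that moves at almost full speed and still ends exactly on $\Gamma$. It requires no regularity of the curve, and is also proved in the appendix.

**Lemma 6.3.** *Let $\Gamma\subset\mathbb R^n$ be a closed curve. Suppose that its projection onto the first two coordinates has nonzero winding number about the origin and stays at distance at least $r_0\in(0,1]$ from it. For all integers $T\ge t_0\ge20/r_0^2$ there is a walk in the convex hull of $\Gamma$ such that $M_T\in\Gamma$, $\Delta_t=0$ for $t\le t_0$, and $\|\Delta_t\|\ge1/t-1/t^2$ for $t_0<t\le T$.*

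*Proof of Theorem 6.1.* The upper bound is (1). For the lower bound, take $X$ and $\Gamma$ from Lemma 6.1, and fix an integer $t_0\ge\max\{20/r_0^2,6^8\}$. Since $V_T\ge0$, we may assume $T>t_0$. We apply Lemma 4.1 to the walk of Lemma 6.3, with $g_t=0$ and $\rho_t=\infty$ for $t\le t_0$.

Divide the later rounds into blocks $N<t\le\min\{2N,T\}$, where $N=t_0,2t_0,4t_0,\dots$. At the start of a block, let $x$ be a point of $\Gamma$ nearest to $M_N$. Because $M_T\in\Gamma$,

$$\|M_N-x\|^2\le\mathbb E\big[\|M_T-M_N\|^2\mid\xi_1,\dots,\xi_N\big]\le1/N.\tag{7}$$

Let $\omega=\omega(x)$, and let $\Pi$ be the orthogonal projection onto $\omega^\perp$. Let $E_t$ be the event $\|M_{t-1}-x\|>N^{-3/8}$. Within the block, take $g_t=0$ on $E_t$, and otherwise take

$$g_t=(1-N^{-1/4})\,t\,\Pi\Delta_t.$$

By Lemma 6.2 with $\theta_0=N^{-1/8}$, both $\pm g_t$ are available with radius $\rho_t=N^{-3/8}/2$. Since $t\rho_t^2\ge t^{1/4}/4$, the second sum in (4) is bounded uniformly in $T$.

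For the first sum, $\|\Pi\Delta_t\|^2=\|\Delta_t\|^2-(\omega\cdot\Delta_t)^2$ and the bounds on $\|\Delta_t\|$ give

$$g_t\cdot\Delta_t-\frac t2\|\Delta_t\|^2\ge\frac1{2t}-\frac1{t^2}-\frac{N^{-1/4}+\mathbf 1_{E_t}}t-t(\omega\cdot\Delta_t)^2.\tag{8}$$

By (7) and orthogonality of increments, $\mathbb E\|M_{t-1}-x\|^2\le2/N$. Markov's inequality then gives $\mathbb P(E_t)\le2N^{-1/4}$.

From time $N$ on, $\omega\cdot(M_t-x)$ is a martingale. Using properties (a) and (b), and then (3) and (7), we get

$$\sum_{t=N+1}^T\mathbb E(\omega\cdot\Delta_t)^2\le\mathbb E\big(\omega\cdot(M_T-x)\big)^2\le C_1^2\,\mathbb E\|M_T-x\|^3=O(N^{-3/2}).$$

Within the block, $t\le2N$ and $\sum1/t\le1$. So the terms subtracted in (8) have total expectation $O(N^{-1/4})$ over the block, and these errors are summable over the blocks. We conclude that

$$V_T(X)\ge\sum_{t=t_0+1}^T\frac1{2t}-O(1)=\tfrac12\ln T-O(1).\qquad\square$$

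## 7 General Domains

We now show that the body in Theorem 6.1 can be neither smoother nor planar.

**Theorem 7.1.** *Let $X$ be a convex body with $\mathcal F(X)\neq\emptyset$.*

*(i) If the boundary of $X$ is $C^{1,\alpha}$ with $\alpha>1/2$, then $\Lambda_T(X)\ge c\ln T-O(1)$ for some $c>0$ depending on $X$ and $\sigma/G$.*

*(ii) If $X\subset\mathbb R^2$, then $\Lambda_T(X)\ge\frac12\ln\ln T-O(1)$.*

*Proof.* Cut $X$ into cells by a grid of cubes of diameter $\ell\le1$. Call a cell $C$ *flat* if there is a unit vector $\nu$ making an angle less than $\sqrt\ell/4$ with every outer normal at every boundary point within distance $2\ell$ of $C$.

Suppose that $C$ is flat, that $x\in X$ is within distance $\ell$ of $C$, and that $v$ is a unit vector with $\angle(v,\nu)\ge\pi/2+\sqrt\ell/4$. If the segment from $x$ to $x+\ell v$ left $X$, some outer normal at the exit point would have nonnegative inner product with $v$. Flatness excludes this. By Lemma 4.4, flat cells have margin $\ell^{3/2}/40$.

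In case (i), the normals near a cell differ by $O(\ell^\alpha)$. So for a small fixed $\ell$ every cell is flat, and (5) and Lemma 4.2 give the claim.

In case (ii), take $\ell=(\ln T)^{-1/2}$. There are $O(\ell^{-2})$ cells. Within distance $2\ell$ of a cell that is not flat, there are two boundary points, possibly equal, with normals at an angle of at least $\sqrt\ell/4$. The boundary is a bi-Lipschitz image of a circle, so these points are joined by a closed arc of length $O(\ell)$. Along this arc the normal turns by at least $\sqrt\ell/4$. Each boundary point lies on $O(1)$ such arcs, and the total turning is $2\pi$. Hence only $O(\ell^{-1/2})$ cells are not flat.

Apply Lemma 4.2, spreading half of the weight uniformly over the cells of each kind. By (5), the term of a flat cell is at most

$$\tfrac12\ln T-\tfrac1{80}(\ln T)^{1/4}+\ln\ln T+O(1).$$

By (6), the term of any other cell is at most

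$$\tfrac12\ln(T\ell^2)+\tfrac12\ln(1/\ell)+O(1)=\tfrac12\ln T-\tfrac14\ln\ln T+O(1).\qquad\square$$

We do not know whether a body with bounded gap exists in dimensions 3 through 8. We also have not determined the coefficient in Theorem 5.1 for odd $n$.

## A Appendix

*Proof of Lemma 6.1.* We construct the curve first and then thicken it into a body.

**The curve.** Fix an integer $\lambda$ so large that

$$\sum_{s\ge4}4s\,\lambda^{1-s/3}\le\tfrac1{10}.\tag{9}$$

Identify $\mathbb R^8$ with $\mathbb C^4$, keeping the real inner product. For $k\ge0$, let $\zeta_k(u)$ have the entry $e^{i\lambda^ku}$ in coordinate $k\bmod4$, and zeros elsewhere. With $\equiv$ denoting congruence modulo 4, define the continuous $2\pi$-periodic functions

$$a(u)=\sum_k\lambda^{-2k/3}\zeta_k(u),\qquad p(u)=\sum_j\lambda^{-j/3}\zeta_j(u),$$

$$\varphi(u)=\sum_{j\equiv k,\ j\ne k}\lambda^{-j/3-2k/3}\,\frac{\lambda^k}{\lambda^k-\lambda^j}\cos\big((\lambda^k-\lambda^j)u\big).$$

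All three series converge absolutely. For $j\equiv k$ we have $\zeta_j(w)\cdot\zeta_k'(w)=-\lambda^k\sin((\lambda^k-\lambda^j)w)$, and so

$$B(u,v):=\varphi(v)-\varphi(u)-p(u)\cdot(a(v)-a(u))=\sum_{j\equiv k}\lambda^{-j/3-2k/3}I_{jk},$$

where

$$I_{jk}=\int_u^v(\zeta_j(w)-\zeta_j(u))\cdot\zeta_k'(w)\,dw.$$

By periodicity we may assume $h=|v-u|\in(0,\pi]$. Put $m_k=\min\{\lambda^kh,2\}$. We claim that $|I_{jk}|\le m_jm_k$.

For $j=k$ this holds because $I_{kk}=1-\cos(\lambda^kh)$. For $j\ne k$, the direct bound $|I_{jk}|\le m_j\lambda^kh$ proves it when $\lambda^kh\le2$. So suppose $m_k=2$.

- If $j>k$, then $m_j=2$, and evaluating the integral gives $|I_{jk}|\le2\lambda^k/(\lambda^j-\lambda^k)+2\le4$.
- If $j<k$, integration by parts gives $|I_{jk}|\le m_j+|\int_u^v\zeta_j'\cdot\zeta_k|$. The last integral is at most $\min\{\lambda^jh,\ 2\lambda^j/(\lambda^k-\lambda^j)\}\le m_j$ in absolute value.

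This proves the claim.

Choose $J\ge0$ with $\tau:=\lambda^Jh\in(\pi/\lambda,\pi]$. Then $m_k\le\tau\lambda^{\min\{k-J,1\}}$. Writing $d_k=|k-J-1|$, it follows that

$$\lambda^{-j/3}m_j\le\tau\lambda^{-J/3}\lambda^{(2-d_j)/3},\qquad\lambda^{-2k/3}m_k\le\tau\lambda^{-2J/3}\lambda^{(1-d_k)/3}.\tag{10}$$

The $(j,k)$ term of $B$ is therefore at most $\tau^2\lambda^{-J}\lambda^{1-(d_j+d_k)/3}$ in absolute value. An off-diagonal term has $d_j+d_k\ge|j-k|\ge4$, and at most $4s$ pairs have $d_j+d_k=s$. By (9), the off-diagonal terms total at most $\tau^2\lambda^{-J}/10$ in absolute value.

The diagonal terms are nonnegative, and the one with $k=J$ equals $\lambda^{-J}(1-\cos\tau)\ge\tau^2\lambda^{-J}/5$. Hence $B\ge\tau h/10$. Summing the same bounds over all pairs gives $B=O(h)$. Thus $B\asymp h$, where $\asymp$ allows constants depending on $\lambda$.

Summing (10) also gives $\|p(v)-p(u)\|=O(h^{1/3})$ and $\|a(v)-a(u)\|=O(h^{2/3})$. In coordinate $J\bmod4$ of $a(v)-a(u)$, the term $k=J$ has modulus at least $\frac2\pi\tau\lambda^{-2J/3}$. The other terms in that coordinate have $d_k\ge3$, so by (9) and (10) they total at most $\frac1{10}\tau\lambda^{-2J/3}$. Thus $\|a(v)-a(u)\|\asymp h^{2/3}$. The definition of $B$ now gives $|\varphi(v)-\varphi(u)|=O(h^{2/3})$.

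Let $\Gamma$ be the curve $u\mapsto(a(u),\varphi(u))$ in $\mathbb R^9\subseteq\mathbb R^n$. At its point with parameter $u$, let $\omega$ be the unit vector in the direction $(-p(u),1)$. Our estimates give constants $c,C>0$ such that, for $x,x'\in\Gamma$ at distance $r$,

$$c\,r^{3/2}\le\omega(x)\cdot(x'-x)\le C\,r^{3/2},\qquad\|\omega(x)-\omega(x')\|\le C\,r^{1/2}.\tag{11}$$

This gives (b). The first complex coordinate of $a(u)$ is within $1/2$ of $e^{iu}$, which gives (c).

**The body.** For a unit vector $w$ and $A>0$, the set $D(w,A)=\{v:A\|v\|^{3/2}\le w\cdot v\}$ is a convex body containing the origin. Define

$$X=\operatorname{conv}\bigcup_{x\in\Gamma}\big(x+D(\omega(x),A)\big).$$

Let $x,x'\in\Gamma$ be at distance $r$, and let $y=x'+v$ with $v\in D(\omega(x'),A)$. If $A$ is a large enough constant, (11) and Young's inequality give

$$\omega(x)\cdot(y-x)\ge cr^{3/2}+A\|v\|^{3/2}-Cr^{1/2}\|v\|\ge\frac c2\big(r^{3/2}+\|v\|^{3/2}\big)\ge\frac c3\|y-x\|^{3/2}.$$

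The last expression is convex in $y$, so the inequality extends to all $y\in X$. In particular, $\Gamma\subset\partial X$ and $\omega(x)$ is an inner normal at $x$. Dilating $X$ and $\Gamma$ by $\epsilon$ multiplies the constant $c/3$ by $\epsilon^{-1/2}$. A small $\epsilon$ therefore gives (a) and the diameter bound, and it preserves (b) and (c).

**Smoothness.** It suffices to treat $X$ before the dilation. The convex function $A\|v\|^{3/2}-w\cdot v$ has a $\frac12$-Hölder gradient, which does not vanish on $\partial D(w,A)$. By a first-order expansion, there is a constant $A'$ such that $v+D(w',A')\subseteq D(w,A)$ whenever $v\in\partial D(w,A)$ has inner normal $w'$.

A point $y\in\partial X$ with inner unit normal $w'$ is a convex combination of points of the generating bodies, each having inner normal $w'$. Hence $y+D(w',A')\subseteq X$.

Let $y_1,y_2\in\partial X$ have inner unit normals $w_1,w_2$, with $\theta=\|w_1-w_2\|>0$. Put $s=(\theta/2A')^2$ and $v=s(w_1-w_2)/\theta$. Then $w_1\cdot v=-w_2\cdot v=s\theta/2=A's^{3/2}$, so $y_1+v\in X$. Consequently

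$$s\theta/2\le w_2\cdot(y_1-y_2)\le(w_2-w_1)\cdot(y_1-y_2)\le\theta\|y_1-y_2\|.$$

That is, $\theta^2\le8A'^2\|y_1-y_2\|$. The normal is therefore unique and $\frac12$-Hölder. □

*Proof of Lemma 6.3.* Write $\hat z$ for the projection of $z$ onto the first two coordinates, and put $\eta=T^{-2}$. Call a sequence $(z_i)_{i\in\mathbb Z}$ with period $N$ an *$r$-loop* if

- $\|z_{i+1}-z_i\|\le\eta$ and $\|\hat z_i\|\ge r$ for all $i$, and
- the points $\hat z_i$ have polar angles $\theta_i\in\mathbb R$ with $|\theta_{i+1}-\theta_i|<\pi$ and $\theta_N\ne\theta_0$.

A fine sample of $\Gamma$ is an $r_0$-loop.

*Claim.* Given an $r$-loop and $\epsilon\in[\eta,r/10]$, there is a $\sqrt{r^2-\epsilon^2}$-loop each of whose points is the midpoint of two points of the given loop at a distance in $[2\epsilon-\eta,2\epsilon]$.

To prove this, note first that two points of the loop within distance $2\epsilon$ have angles within $\pi/6$ of each other modulo $2\pi$. In particular, $|\theta_{i+1}-\theta_i|\le\pi/6$. Define

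$$S=\{(i,j)\in\mathbb Z^2:j\le i\}\ \cup\ \{(i,j)\in\mathbb Z^2:\|z_i-z_j\|\le2\epsilon,\ |\theta_i-\theta_j|\le\pi/2\}.$$

This set is invariant under translation by $(N,N)$ and contains all pairs with $j\le i+1$. Since $\theta_N\ne\theta_0$, it contains no pair with $j-i$ large.

Suppose $(i,j)\in S$ has a horizontal or vertical neighbor outside $S$. Then $j>i$, so $\|z_i-z_j\|\le2\epsilon$ and $|\theta_i-\theta_j|\le\pi/6$. The neighbor's two angles differ by at most $\pi/3$, so the neighbor must fail the distance condition. Hence

$$2\epsilon-\eta\le\|z_i-z_j\|\le2\epsilon,\qquad|\theta_i-\theta_j|\le\pi/6.\tag{12}$$

Place a unit square around each point of $S$, and orient the boundary edges of their union so that the union lies on the right. Modulo translation by $(N,N)$ there are finitely many such edges. Each vertex has equal in-degree and out-degree, so the edges split into closed circuits. In each column of squares, the rightward edges outnumber the leftward edges by exactly one. Some circuit therefore has nonzero horizontal displacement. It lifts to an infinite path that is invariant under translation by $k(N,N)$ for some $k\ne0$.

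For each edge of this path, take the adjacent square $(i,j)\in S$ and record the midpoint $z'=(z_i+z_j)/2$. The pair satisfies (12). Consecutive squares differ by at most one in each index, so consecutive midpoints are within distance $\eta$. The parallelogram law gives $\|\hat z'\|^2\ge r^2-\epsilon^2$. Assign to $\hat z'$ its polar angle lying between $\theta_i$ and $\theta_j$. Consecutive angles then differ by at most $\pi/2$, and over one period they change by $k(\theta_N-\theta_0)\ne0$. This proves the claim.

Now let $Z_T$ be an $r_0$-loop in $\Gamma$. For $t=T,T-1,\dots,t_0+1$, obtain $Z_{t-1}$ from $Z_t$ by applying the claim with $\epsilon=1/t$. The squared radius never falls below $r_0^2-1/t_0\ge r_0^2/4$, and $\eta\le\epsilon\le r_0/20$, so the claim applies at every step.

Hold the walk at a point of $Z_{t_0}$ until time $t_0$. For $t>t_0$, the point $M_{t-1}\in Z_{t-1}$ is the midpoint of two points $M_{t-1}\pm\Delta_t$ of $Z_t$, with $1/t-\eta/2\le\|\Delta_t\|\le1/t$. The sign $\xi_t$ chooses between them. Every loop lies in the convex hull of $\Gamma$, and the walk ends in $Z_T\subset\Gamma$. □
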